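\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\def\R{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the equivalence between Katz centrality and negative parameter Katz on the complement graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a finite graph, possibly directed, with adjacency matrix $A$, and let $0<t<\rho(A)^{-1}$. Noferini and Wood showed that Katz centrality on $G$ with parameter $t$ ranks the nodes in the same way as Katz centrality on the complement graph with parameter $-t$; for complements without loops, the parameter is $-t/(1+t)$. We prove this by one matrix-vector multiplication and one observation about a column space. The argument needs no inversion formula and no separate analysis of signs, and it shows that the linear system on the complement is nonsingular for every such $t$. It also applies to graphs with positive edge weights, where it corrects the parameter in one of the original statements.
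\end{abstract}

\textbf{Keywords:} Katz centrality, complement graph, negative parameter, dense network, column space

\section{Introduction}

Katz centrality \cite{Katz} scores each node of a network by counting the walks that leave it, with a discount $t^k$ on walks of length $k$. The vector of scores $v$ solves $(I-tA)v=e$, where $A$ is the adjacency matrix, $e$ is the vector of all ones, and $0<t<\rho(A)^{-1}$. When nearly all possible edges are present, one would rather work with the sparse matrix $B=ee^T-A$ of the missing edges. The main theorem of Noferini and Wood \cite[Theorems 3.1 and 3.4]{NW} says that this is legitimate: the vector $(I+tB)^{-1}e$ ranks the nodes as $v$ does, and an analogous statement holds for graphs without loops. Negative Katz parameters had been considered earlier by Bonacich \cite{Bonacich}.

The proof in \cite{NW} expands $(I-tA)^{-1}$ by the Sherman--Morrison formula \cite{SM}, reduces $v$ to a scalar multiple of $(I+tB)^{-1}e$, and then shows that the scalar is positive. It takes for granted that $I+tB$ is invertible. The simplest earlier argument that we know of comes from the theory of network games. Ballester, Calv\'o-Armengol and Zenou \cite[Theorem 1]{BCZ} found an equilibrium proportional to Katz centrality by solving a system of the form $(\beta I+\gamma ee^T-\lambda A)x=\alpha e$, of which $(I+tB)x=e$ is an instance; see also \cite{BC}. They take an unknown solution $x$, move the rank one term to the right hand side, infer that $x$ is a multiple of $v$, and solve a scalar equation for the multiple. The same device is familiar for PageRank \cite{DGR}, \cite[Theorem 2.5]{Gleich}. The change of parameter for graphs without loops is also classical, from the formula relating the walk generating functions of a graph and of its complement \cite{CDS}.

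The present note shortens the argument further. We multiply the known vector $v$ by $I+tB$ and obtain a positive multiple of $e$. This one identity gives the solution and its sign. It also gives invertibility, since it places $e$ in the column space of $I+tB$, and the columns of this matrix differ from those of the invertible matrix $I-tA$ only by multiples of $e$. There is no unknown vector to analyze and no scalar equation to solve. We claim no novelty for the resulting formula, nor for the idea that the rank one term only produces multiples of $e$, both of which are in \cite{BCZ}. Our contribution is the shorter complete proof.

Section \ref{sec:background} fixes the notation. In Section \ref{sec:main} we prove the main theorem, as Theorems \ref{thm:loops} and \ref{thm:noloops}, and then its weighted version, Theorem \ref{thm:weighted}.

\section{Background material}\label{sec:background}

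A \emph{graph} is a pair $G=(V,E)$ with $V=\{1,\dots,n\}$ and $E\subseteq V\times V$. Thus edges are directed, loops are allowed unless stated otherwise, and no connectivity is assumed. The \emph{adjacency matrix} $A$ has $A_{ij}=1$ for $(i,j)\in E$ and zeros elsewhere. In a \emph{weighted} graph, the ones are replaced by arbitrary positive weights. Inequalities between vectors or matrices are entrywise, $\rho(A)$ is the spectral radius, and $\rho(A)^{-1}=\infty$ if $\rho(A)=0$.

\begin{definition}
Let $G$ be an unweighted graph with adjacency matrix $A$. Its \emph{complement} $G^c$ is the graph with adjacency matrix $ee^T-A$. If $G$ has no loops, its \emph{complement without loops} $G^{cw}$ is the graph with adjacency matrix $ee^T-I-A$.
\end{definition}

\begin{definition}
Let $s\in\R$ be such that $I-sA$ is invertible. \emph{Katz centrality with parameter $s$} on the graph with adjacency matrix $A$ is the vector $(I-sA)^{-1}e$. Two vectors $x,y\in\R^n$ \emph{yield the same ranking} if $x_i>x_j \Leftrightarrow y_i>y_j$ for all $i,j$.
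\end{definition}

In particular, a vector and any positive multiple of it yield the same ranking, ties included. Apart from elementary linear algebra, we only use the fact that underlies the definition of Katz centrality: if $A\geq0$ and $0<t<\rho(A)^{-1}$, then $I-tA$ is invertible, its inverse is the sum of the Neumann series, and so
\begin{equation}\label{eq:katz}
v:=(I-tA)^{-1}e=\sum_{k=0}^\infty t^kA^ke\;\geq\; e.
\end{equation}
The letter $v$ denotes this vector throughout.

\section{Katz centrality via the complement graph}\label{sec:main}

\subsection{Graphs with loops}

\begin{theorem}\label{thm:loops}
Let $G$ be an unweighted graph with adjacency matrix $A$, let $B=ee^T-A$, and let $0<t<\rho(A)^{-1}$. Then $I+tB$ is invertible and $(I+tB)^{-1}e$ is a positive multiple of $v$. Hence, Katz centrality on $G^c$ with parameter $-t$ is a positive vector, and it yields the same ranking as Katz centrality on $G$ with parameter $t$.
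\end{theorem}

\begin{proof}
Since $I+tB=(I-tA)+tee^T$, we have
\begin{equation}\label{eq:key}
(I+tB)v=ce,\qquad\text{where } c=1+te^Tv>0.
\end{equation}
So the column space of $I+tB$ contains $e$. It therefore contains the columns of $(I+tB)-tee^T=I-tA$, which span $\R^n$. Thus $I+tB$ is invertible, and \eqref{eq:key} reads $(I+tB)^{-1}e=v/c$.
\end{proof}

We make three comments. First, the product $(I+tB)v$ does appear in \cite{NW}, but only after the Sherman--Morrison computation, as a means of finding the sign of a scalar. Evaluating it directly makes that computation unnecessary.

Second, the invertibility of $I+tB$ does require an argument, because $t\rho(B)$ need not be less than $1$. For $A=I$ and $n\geq3$, the theorem covers all $0<t<1$, whereas the series $\sum_k(-tB)^ke$ diverges for $t\geq1/(n-1)$. In this example $I+tB$ becomes singular exactly at the endpoint $t=1$.

Third, the same multiplication handles eigenvector centrality whenever $\rho:=\rho(A)>0$ and $I+B/\rho$ is invertible. If $Ap=\rho p$ with $p\geq0$ and $e^Tp=1$, then $(I+B/\rho)p=e/\rho$, so that $(I+B/\rho)^{-1}e=\rho p$. Summing the entries gives $e^T(I+B/\rho)^{-1}e=\rho$, which is the conclusion of \cite[Lemma 3.2]{NW}.

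\subsection{Graphs without loops}

This case follows from the previous one by rescaling.

\begin{theorem}\label{thm:noloops}
Let $G$ be an unweighted graph without loops with adjacency matrix $A$, let $B=ee^T-I-A$, and let $0<t<\rho(A)^{-1}$. Then $I+\frac{t}{1+t}B$ is invertible and $(I+\frac{t}{1+t}B)^{-1}e$ is a positive multiple of $v$. Hence, Katz centrality on $G^{cw}$ with parameter $-\frac{t}{1+t}$ is a positive vector, and it yields the same ranking as Katz centrality on $G$ with parameter $t$.
\end{theorem}

\begin{proof}
We have $(1+t)\left(I+\frac{t}{1+t}B\right)=I+t(ee^T-A)$, and Theorem \ref{thm:loops} applies to the matrix on the right.
\end{proof}

\begin{remark}
Explicitly, $x:=(I+\frac{t}{1+t}B)^{-1}e=\frac{1+t}{1+te^Tv}\,v$. Setting $\chi=e^Tx$, this gives $v=x/(1+t-t\chi)$. The proof of \cite[Theorem 3.4]{NW} has the denominator $(1+t)(1-t\chi)$ instead, and asserts that $t\chi<1$. That inequality fails for the complete graph without loops, where $\chi=n$, when $1/n\leq t<1/(n-1)$. The statement of the theorem is unaffected.
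\end{remark}

\subsection{Weighted graphs}

For a weighted graph, two complements are considered in \cite{NW}:
\begin{itemize}
\item with loops, $B=eu^T-A$, where $u_j=\max_iA_{ij}$;
\item without loops, $B=\Omega ee^T-\Omega I-A$, where $A$ has zero diagonal and $\Omega=\max_{i,j}A_{ij}$.
\end{itemize}
Both are covered by the next statement, whose proof is that of Theorem \ref{thm:loops} with $u^T$ in place of $e^T$.

\begin{theorem}\label{thm:weighted}
Let $A\geq0$ be an $n\times n$ matrix and let $0<t<\rho(A)^{-1}$. For a vector $u\geq0$ and a scalar $\delta\geq0$, set $B=eu^T-\delta I-A$ and $s=t/(1+\delta t)$. Then $I+sB$ is invertible and
\[
(I+sB)^{-1}e=\frac{1+\delta t}{1+tu^Tv}\,v.
\]
In particular, this vector is positive and yields the same ranking as $v$.
\end{theorem}

\begin{proof}
The matrix $M=(1+\delta t)(I+sB)=(I-tA)+teu^T$ satisfies $Mv=(1+tu^Tv)e$, and $1+tu^Tv>0$. Its column space thus contains $e$, and with it the columns of the invertible matrix $M-teu^T=I-tA$. So $M$ is invertible and $M^{-1}e=v/(1+tu^Tv)$.
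\end{proof}

Taking $u=\Omega e$ and $\delta=\Omega$ gives the parameter $-t/(1+\Omega t)$ for the complement without loops, which is \cite[Theorem 3.6]{NW}. Taking $\delta=0$ gives the parameter $-t$ for the complement with loops.

\begin{remark}
In the latter case, \cite[Theorem 3.5]{NW} states the parameter as $-\gamma t$, with $\gamma=1/(1+u^Tv)$. This appears to be a slip, as $-t$ is the value used later in that paper, and the statement with $-\gamma t$ is false. Indeed, let
\[
A=\begin{bmatrix}1&0&0\\ 1/2&0&1\\ 0&0&0\end{bmatrix},\qquad
u=\begin{bmatrix}1\\0\\1\end{bmatrix},\qquad
B=eu^T-A=\begin{bmatrix}0&0&1\\ 1/2&0&0\\ 1&0&1\end{bmatrix},
\]
and $t=3/4<1=\rho(A)^{-1}$. Then $v=\frac14(16,13,4)^T$ and $\gamma t=1/8$, while
\[
(I+tB)^{-1}e=\tfrac1{19}(16,13,4)^T,\qquad (I+\gamma tB)^{-1}e=\tfrac1{71}(64,67,56)^T.
\]
The parameter $-t$ preserves the ranking, but $-\gamma t$ exchanges the first two nodes.
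\end{remark}

\section{Conclusions}

For $0<t<\rho(A)^{-1}$, the equivalence between Katz centrality on a graph and negative parameter Katz on its complement comes down to the identity \eqref{eq:key}. It shows at once that the system on the complement is nonsingular, that its solution is proportional to the Katz vector, and that the factor is positive. The same reasoning covers directed graphs with or without loops and with arbitrary positive weights.

\begin{thebibliography}{99}

\bibitem{BC} C. Ballester and A. Calv\'o-Armengol, Interactions with hidden complementarities, \emph{Regional Science and Urban Economics} 40(6), 397--406, 2010.

\bibitem{BCZ} C. Ballester, A. Calv\'o-Armengol and Y. Zenou, Who's who in networks. Wanted: the key player, \emph{Econometrica} 74(5), 1403--1417, 2006.

\bibitem{Bonacich} P. Bonacich, Power and centrality: a family of measures, \emph{American Journal of Sociology} 92(5), 1170--1182, 1987.

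\bibitem{CDS} D. M. Cvetkovi\'c, M. Doob and H. Sachs, \emph{Spectra of Graphs: Theory and Application}, Academic Press, 1980.

\bibitem{DGR} G. M. Del Corso, A. Gull\'i and F. Romani, Fast PageRank computation via a sparse linear system, \emph{Internet Mathematics} 2(3), 251--273, 2005.

\bibitem{Gleich} D. F. Gleich, PageRank beyond the Web, \emph{SIAM Review} 57(3), 321--363, 2015. Theorem numbering as in arXiv:1407.5107.

\bibitem{Katz} L. Katz, A new status index derived from sociometric analysis, \emph{Psychometrika} 18(1), 39--43, 1953.

\bibitem{NW} V. Noferini and R. Wood, Efficient computation of Katz centrality for very dense networks via negative parameter Katz, arXiv:2405.03266, 2024. Our numbering and comments refer to the arXiv text.

\bibitem{SM} J. Sherman and W. J. Morrison, Adjustment of an inverse matrix corresponding to a change in one element of a given matrix, \emph{Annals of Mathematical Statistics} 21(1), 124--127, 1950.

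\end{thebibliography}

\end{document}
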